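# A Sharp Order Barrier for Runge–Kutta Time-Discretization of Funnel-Controlled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Runge–Kutta discretizations of a funnel-controlled, fully actuated system of relative degree one with scalar positive input gain. Berger, Gernandt and Mitra showed that implicit Euler has two properties for every step size: it keeps the continuous-time funnel margin at the grid points, and it is contractive under a dissipativity condition. We prove that the highest classical order of a Runge–Kutta method having both properties on the entire system class is exactly four. The fourth-order method we construct is fully implicit and has a large number of stages, which we do not compute. The barrier requires both properties in full. Every order is possible without contractivity, and every order is possible with contractivity if an arbitrarily small fraction of the margin is given up.

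**Keywords:** Funnel control, Runge–Kutta methods, order barrier, algebraic stability, prescribed performance, contractivity

## 1. Introduction

A funnel controller confines the tracking error $e=y-y_{\rm ref}$ to a ball of prescribed radius $\psi(t)$ by means of a gain that is singular on the boundary [1]. We consider the plant and feedback

$$
\dot y(t)=f(y(t))+gu(t),\qquad u(t)=-\frac{e(t)}{\psi(t)-\|e(t)\|},\tag{1}
$$

with $g>0$. Along solutions, the gap $\psi(t)-\|e(t)\|$ never falls below an explicit margin $\eta_0$, which also bounds the input. A simulation that violates this margin predicts states that the closed loop cannot reach.

Berger, Gernandt and Mitra [2] proved that implicit Euler, applied to (1), is solvable inside the funnel and retains the same margin $\eta_0$ for every step size. If the funnel damping dominates the expansion of the plant, it is also contractive. They list higher-order methods as a direction for further work. We determine how far the order of a Runge–Kutta method can be raised while keeping these conclusions.

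The known order barriers do not settle this question. Unconditional positivity for all positive linear systems limits the order to one [3], and so does unconditional contractivity in arbitrary norms [4]. Euclidean contractivity alone follows from algebraic stability [5, 6] and allows every order [7]. Gottlieb et al. [8] recently showed that an algebraically stable method with nonnegative coefficients has order at most two. The funnel margin turns out not to require nonnegative coefficients, and it leads to a different threshold.

The main difficulty is to attain that threshold. The standard algebraically stable methods of high order reproduce quadratic polynomials in their stages, and we show that this forces a loss of margin. Our construction therefore uses stages with a prescribed second-order error, which cancels in the update.

**Contributions.** The results are as follows.

- **(C1)** A Runge–Kutta method that is margin preserving and contractive in the sense of Definition 2 has order at most four (Theorem 5). The number of stages and the signs of the coefficients are unrestricted.
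- **(C2)** There is a method of order four with both properties (Theorem 10). Under dissipativity its error is $O(h^4)$ uniformly in time, provided that the data are smooth with bounded derivatives and the tracking error stays away from zero (Corollary 11).
- **(C3)** Margin-preserving methods exist for every order. So do contractive methods that lose an arbitrarily small prescribed fraction of the margin (Propositions 12 and 13).

**Organization.** Section 2 fixes the system class and defines the two properties. Section 3 proves the barrier and gives the constructions. Section 4 contains examples, and Section 5 discusses limitations.

**Notation.** On $\mathbb R^m$ we use the Euclidean norm and inner product. We write $\mathbf 1$ for a vector of ones and $\chi_i$ for the $i$th unit vector. Powers and scalar functions of coefficient vectors are taken entrywise. *Order* means classical order [9, Section II.2].

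## 2. System class and admissible steps

As in [2], the dimension $m$ and the gain $g>0$ are arbitrary, $f:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz, and $y_{\rm ref}$ and $\psi$ are bounded and Lipschitz on $\mathbb R_{\ge0}$ with $\psi_-:=\inf\psi>0$. The closed loop is

$$
\dot y=F(e,t):=f(y_{\rm ref}(t)+e)-\gamma(e,t),\qquad \gamma(e,t):=\frac{ge}{\psi(t)-\|e\|}.\tag{2}
$$

Let $\psi_+:=\sup\psi$, let $K$ be the closed ball about zero of radius $\|y_{\rm ref}\|_\infty+\psi_+$, and put

$$
\begin{gathered}
M_f:=\max_K\|f\|,\qquad Y_1:=\|\dot y_{\rm ref}\|_\infty,\qquad \Psi_1:=\|\dot\psi\|_\infty,\\
L:=Y_1+\Psi_1,\qquad A:=M_f+L,\qquad \eta_*:=\frac{g\psi_-}{A+g}.
\end{gathered}\tag{3}
$$

By [2, Theorem 1], a solution with initial gap $d_0>0$ is global, and its gap is at least $\eta_0:=\min\{d_0,\eta_*\}$. This bound is optimal: for $m=1$, $f\equiv A$, $y_{\rm ref}\equiv0$ and constant $\psi$, there is an equilibrium with gap $\eta_*$.

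**Assumption 1** (One-sided Lipschitz condition). There is $\ell_f\in\mathbb R$ with $\alpha:=g/\psi_+-\ell_f>0$ such that $\langle x-z,f(x)-f(z)\rangle\le\ell_f\|x-z\|^2$ for all $x,z\in K$.

Under this assumption, [2, Lemma 4] states that

$$
\langle e-z,F(e,t)-F(z,t)\rangle\le-\alpha\|e-z\|^2\qquad\text{for }\|e\|,\|z\|<\psi(t).\tag{4}
$$

Consider a Runge–Kutta method with matrix $\mathcal A=(a_{ij})\in\mathbb R^{s\times s}$, weights $b$ and nodes $c=\mathcal A\mathbf 1$. We assume $c_i\ge0$, since otherwise the first step would evaluate the data outside their domain. A step of size $h$ from the state $y$ at time $t$ is a solution of

$$
X_i=y+h\sum_{j=1}^sa_{ij}F_j,\qquad y^+=y+h\sum_{j=1}^sb_jF_j,\tag{5}
$$

where

$$
\theta_i:=t+c_ih,\quad E_i:=X_i-y_{\rm ref}(\theta_i),\quad D_i:=\psi(\theta_i)-\|E_i\|,\quad F_i:=F(E_i,\theta_i).
$$

We include the index $0$ by setting $c_0:=0$ and $X_0:=y$. The step is *admissible* if $D_0,\dots,D_s>0$. Then $X_i\in K$, so $\|f(X_i)\|\le M_f$. The new gap is $d^+:=\psi(t+h)-\|y^+-y_{\rm ref}(t+h)\|$.

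**Definition 2.** A method is *margin preserving* if, for all data, all $t\ge0$, $h>0$ and all $y$ with $D_0>0$, an admissible step exists and every admissible step satisfies

$$
d^+\ge\min\{D_0,\eta_*\}.\tag{6}
$$

It is *contractive* if, for all data satisfying Assumption 1 and all $t\ge0$, $h>0$, any two admissible steps satisfy $\|y^+-\tilde y^+\|\le\|y-\tilde y\|$.

Iterating (6) gives the margin $\eta_0$ at all grid points. Implicit Euler has both properties [2, Proposition 12 and Lemma 15].

A method is *algebraically stable* if $b\ge0$ and the matrix $\mathcal M_{ij}:=b_ia_{ij}+b_ja_{ji}-b_ib_j$ is positive semidefinite. This notion rests on an identity from [5, 6], which follows by expanding the square. If $\delta_i=\delta_0+\sum_ja_{ij}k_j$ and $\delta^+=\delta_0+\sum_jb_jk_j$, then

$$
\|\delta^+\|^2=\|\delta_0\|^2+2\sum_ib_i\langle\delta_i,k_i\rangle-\sum_{i,j}\mathcal M_{ij}\langle k_i,k_j\rangle.\tag{7}
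$$

A method is *stiffly accurate* if $b^\top$ is the last row of $\mathcal A$, so that $y^+=X_s$.

**Lemma 3** (Solvability and contraction).

(i) *If $\mathcal A$ is invertible, an admissible step exists whenever $D_0>0$ and $h>0$.*

(ii) *An algebraically stable method is contractive. If it is also stiffly accurate with positive weights, then under Assumption 1 admissible steps are unique and*

$$
\|y^+-\tilde y^+\|\le(1+2\alpha b_sh)^{-1/2}\|y-\tilde y\|.
$$

*Proof.* (i) For $k=(k_1,\dots,k_s)\in(\mathbb R^m)^s$ put

$$
X_i(k):=y_{\rm ref}(\theta_i)+\frac{\psi(\theta_i)k_i}{g+\|k_i\|}.
$$

These points have $D_i>0$ and $\gamma(E_i,\theta_i)=k_i$. The stage equations become

$$
k_i=f(X_i(k))-h^{-1}\sum_j(\mathcal A^{-1})_{ij}\,(X_j(k)-y).
$$

The right-hand side is continuous and bounded in $k$, so Brouwer's theorem gives a solution.

(ii) By (7) with $k_i=h(F_i-\tilde F_i)$, and by (4),

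$$
\|y^+-\tilde y^+\|^2+2\alpha h\sum_ib_i\|X_i-\tilde X_i\|^2\le\|y-\tilde y\|^2 .
$$

All assertions follow from this inequality. ∎

## 3. Runge–Kutta time discretization

### 3.1. The order barrier

We first show that contractivity on the funnel class forces algebraic stability. This adapts the argument of Hundsdorfer and Spijker [10] for general dissipative equations; see also [7, Section IV.12].

**Lemma 4** (Reduction to algebraic stability). *For every contractive method there is an algebraically stable method of the same order whose admissible steps, with stages repeated, are admissible steps of the given method.*

*Proof.* *Step 1: Merging stages.* Call $\xi\in\mathbb R^s$ *ordered* if, with $\zeta=\mathcal A\xi$, each pair $i,j$ satisfies

$$
(\xi_i-\xi_j)(\zeta_i-\zeta_j)<0\qquad\text{or}\qquad(\xi_i,\zeta_i)=(\xi_j,\zeta_j).
$$

The zero vector is ordered. Choose an ordered $\xi$ with the largest number of distinct entries. Group the indices into classes of equal $\xi_i$, and let $U$ be the space of vectors that are constant on each class.

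Fix $\sigma>0$ with $I+\sigma\mathcal A$ invertible. For small $v\in U$, the vector $\hat\xi:=\xi+(I+\sigma\mathcal A)^{-1}v$ is ordered. Indeed, the strict inequalities between different classes persist, and for pairs within a class one uses $\hat\xi+\sigma\mathcal A\hat\xi\in U$. Maximality gives $\hat\xi\in U$. Hence $(I+\sigma\mathcal A)^{-1}U=U$, and so $\mathcal AU\subseteq U$.

We may therefore merge each class into one stage, summing the coefficients and weights over the class. Steps of the merged method are steps of the original one. Thus the merged method is contractive and has the same order. From now on we assume that $(\xi_i-\xi_j)(\zeta_i-\zeta_j)<0$ for all $i\ne j$.

*Step 2: A planar plant.* Identify $\mathbb R^2$ with $\mathbb C$. Let $z\in\mathbb C^s$ have negative real parts and be so small that $\delta:=(I-\mathcal A\operatorname{diag}z)^{-1}\mathbf 1$ exists and has no zero entry. Consider the $2s$ pairs of position and velocity

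$$
(\zeta_i,\ \xi_i),\qquad(\zeta_i+\varepsilon\delta_i,\ \xi_i+\varepsilon z_i\delta_i).
$$

The two families satisfy the stage equations with $h=1$ and initial values $0$ and $\varepsilon$, respectively. For small $\varepsilon>0$, any two of the pairs, say $(X,v)$ and $(\hat X,\hat v)$, satisfy $\langle X-\hat X,v-\hat v\rangle<0$.

Take $y_{\rm ref}\equiv0$ and a constant $\psi$ so large that all positions and both initial values lie in the funnel. At each position define $f(X):=v+\gamma(X,0)$. For small $g$ the strict inequalities also hold for $f$. Hence $\mathrm{id}+\sigma f$ is 1-Lipschitz on this finite set for small $\sigma>0$. By Kirszbraun's theorem [11], a 1-Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ has a 1-Lipschitz extension $T$ to the plane. The plant $f:=(T-\mathrm{id})/\sigma$ then satisfies Assumption 1 with $\ell_f=0$.

Contractivity and (7) give

$$
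2\sum_ib_i\operatorname{Re}(z_i)|\delta_i|^2\le\sum_{i,j}\mathcal M_{ij}\operatorname{Re}\big(\overline{z_i\delta_i}\,z_j\delta_j\big).
$$

By continuity, this holds for all small $z$ with nonpositive real parts. Letting $z\to0$ along $-\chi_j$ gives $b_j\ge0$. Letting $z\to0$ along purely imaginary directions shows that $\mathcal M$ is positive semidefinite. ∎

**Theorem 5** (Order barrier). *A margin-preserving and contractive Runge–Kutta method has order at most four. This remains true if margin preservation is required only for $m=1$, $f\equiv0$, $g=1$ and $\psi\equiv1$.*

*Proof.* Suppose that the order is at least five. By Lemma 4 we may assume that the method is algebraically stable and that all its admissible steps for the stated data satisfy (6).

*Step 1: The stages with positive weight.* Let $J:=\{i\mid b_i>0\}$. For $j\notin J$ we have $\mathcal M_{jj}=0$, hence $b_ia_{ij}=\mathcal M_{ij}=0$ for all $i$. Thus $a_{ij}=0$ for $i\in J$ and $j\notin J$. Three of the fifth-order conditions give the classical identity (cf. [12])

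$$
\sum_ib_i\big((\mathcal Ac)_i-\tfrac12c_i^2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.
$$

Therefore

$$
(\mathcal Ac)_i=\tfrac12c_i^2\qquad(i\in J).\tag{8}
$$

*Step 2: A family of references.* Let $x>0$ be such that $I+x\mathcal A$ is invertible, and put $h:=x/4$. Let $\varphi$ be Lipschitz with $\varphi(0)=0$ and $\varphi'\le\ell$ almost everywhere, where $\ell\ge0$. Set

$$
y_{\rm ref}(t):=-t-\varepsilon\varphi(t/h)
$$

up to time $h\max\{1,c_1,\dots,c_s\}$, and keep it constant afterwards. For small $\varepsilon>0$ we have $A\le1+4\varepsilon\ell/x$, so $\eta_*\ge\frac12-\varepsilon\ell/x$.

Start from $y=\frac12$ at $t=0$. With $\gamma(e)=e/(1-|e|)$, the stage equations read

$$
E_i=\tfrac12+\varepsilon\varphi(c_i)-h\sum_ja_{ij}\big(\gamma(E_j)-1\big).
$$

Since $\gamma(\frac12)=1$ and $\gamma'(\frac12)=4$, the implicit function theorem gives an admissible step with

$$
E_i=\tfrac12+\varepsilon w_i+O(\varepsilon^2),\qquad w:=(I+x\mathcal A)^{-1}\varphi(c).
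$$

Its new gap is $\frac12-\varepsilon(\varphi(1)-xb^\top w)+O(\varepsilon^2)$. Hence (6) implies

$$
\varphi(1)-xb^\top w\le\ell/x.\tag{9}
$$

*Step 3: Two choices of $\varphi$.* First take $\varphi(\sigma)=-\max\{\sigma-1,0\}$ and $\ell=0$. Dividing (9) by $x$ and letting $x\to0$ gives $\sum_ib_i\max\{c_i-1,0\}\le0$. Thus $c_i\le1$ for $i\in J$.

Next let $\varphi$ be the piecewise linear interpolant of $\sigma+x\sigma^2/2$ at the points $0$, $1$ and $c_i$, $i\in J$, continued as a constant beyond $1$. If $c_*$ is the largest of these points below $1$, we can take $\ell=1+x(1+c_*)/2$.

By (8), the vectors $(I+x\mathcal A)c$ and $\varphi(c)$ agree on $J$. The matrix $I+x\mathcal A$ is block triangular by Step 1, so $w_i=c_i$ for $i\in J$. Hence $b^\top w=\frac12$, and (9) becomes

$$
1\le\frac1x+\frac{1+c_*}2 .
$$

This is false for large $x$. ∎

**Remark 6** (Root selection). The test data satisfy Assumption 1, so all admissible steps of a contractive method from a given state have the same output. The barrier therefore cannot be avoided by selecting a favorable root.

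### 3.2. A sufficient condition for margin preservation

Let $\Delta:=1/s$ and $c_i:=i\Delta$ for $0\le i\le s$. Grid vectors are now indexed by $0,\dots,s$; the entry $0$ is omitted when a vector in $\mathbb R^s$ is required. Let $\Omega=(\omega_{ij})$, $1\le i\le s$, $0\le j\le s$, satisfy

$$
\Omega\mathbf 1=0,\qquad\Omega c=\mathbf 1.\tag{10}
$$

We consider the scheme

$$
\sum_{j=0}^s\omega_{ij}X_j=hF_i\quad(1\le i\le s),\qquad y^+=X_s,\tag{11}
$$

and define its *sign defect* by

$$
\nu:=\max_i\Big(\sum_{j<i}\max\{\omega_{ij},0\}+\sum_{j>i}|\omega_{ij}|\Big).
$$

A chain of $s$ implicit Euler substeps has $\nu=0$. A small defect causes at most a small loss of margin.

**Lemma 7** (Stage gaps). *Let $\nu<1/8$ and $\Lambda:=(1+5\nu)/(1-8\nu)$. Then (11) is a stiffly accurate Runge–Kutta method with invertible matrix and nodes $c_i$. Every admissible step satisfies*

$$
D_j\ge\min\Big\{D_0,\frac{g\psi_-}{\Lambda A+g}\Big\}\qquad(0\le j\le s).\tag{12}
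$$

*Proof.* Let $v\in\mathbb R^{s+1}$ have $v_0=0$, and put $\Theta:=\max_{i\ge1}|v_i|/c_i$. After a change of sign, $v_i=\Theta c_i$ for some $i\ge1$. The vector $z:=\Theta c-v$ has entries in $[0,2\Theta]$ and $z_i=0$, so

$$
\Theta-(\Omega v)_i=(\Omega z)_i\le2\nu\Theta.
$$

Hence $\max_j|v_j|\le2\max_j|(\Omega v)_j|$. The block $(\omega_{ij})_{i,j\ge1}$ therefore has an inverse $\mathcal A$ with absolute row sums at most $2$. By (10), the scheme is (5) with this matrix, and $\mathcal A\mathbf 1=c$.

Now let $D_i$ be the smallest of $D_0,\dots,D_s$. If $i=0$ or $E_i=0$, then (12) is clear. Otherwise put $n:=E_i/\|E_i\|$ and $\kappa:=g\|E_i\|/D_i$. Minimality of $D_i$ gives

$$
\|E_j\|\le\|E_i\|+h\Psi_1|c_i-c_j|,\qquad\text{hence}\qquad\langle n,X_i-X_j\rangle\ge-hL|c_i-c_j|.
$$

We claim that $\|X_j-X_i\|\le4h(A+2\kappa)$ for all $j$. If $\|E_i\|\le h\Psi_1$, then $\|X_j-X_i\|\le\|E_j\|+\|E_i\|+hY_1\le3hA$. Otherwise $\|E_j\|\le2\|E_i\|$ for all $j$, so $\|F_j\|\le A+2\kappa$, and the claim follows from the bound on $\mathcal A$.

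With $\mu_j:=\max\{-\omega_{ij},0\}$, equations (10) and (11) now give

$$
hF_i=\sum_{j<i}\mu_j(X_i-X_j)+R,\qquad\|R\|\le4\nu h(A+2\kappa),\qquad\sum_{j<i}\mu_j(c_i-c_j)\le1+\nu.
$$

Taking the inner product with $n$ yields

$$
M_f-\kappa\ge\langle n,F_i\rangle\ge-(1+\nu)L-4\nu(A+2\kappa).
$$

Thus $\kappa\le\Lambda A$. Since $D_i=g\psi(\theta_i)/(\kappa+g)$, this proves (12). ∎

To remove the factor $\Lambda$, we compare the funnel term with a tangent line. The funnel term is convex only along rays, so this comparison fails near the opposite side of the funnel. Lemma 7 keeps the stages out of that region.

**Lemma 8** (Reduction to a scalar linear inequality). *Let $\nu\le1/21$. Suppose that, for all $x>0$ and $w\in\mathbb R^{s+1}$,*

$$
w_0\le0\ \text{ and }\ (\Omega w)_i+xw_i\le0\ \ (1\le i\le s)\qquad\Longrightarrow\qquad w_s\le0.\tag{13}
$$

*Then (11) is margin preserving.*

*Proof.* Admissible steps exist by Lemmas 3 and 7. Fix one, and put $\eta:=\min\{D_0,\eta_*\}\le\psi_-$ and $\lambda:=g\psi_-/\eta^2$. Since $\Lambda\le2$ and $g(2A+g)\le(A+g)^2$, estimate (12) gives

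$$
D_i\ge\eta^2/\psi_-=g/\lambda\qquad(0\le i\le s).
$$

Choose a unit vector $n$ with $\langle n,E_s\rangle=\|E_s\|$. Set $z_i:=\langle n,E_i\rangle$ and $W_i:=z_i-\psi(\theta_i)+\eta$. We claim that

$$
\frac{gz_i}{D_i}\ge\frac{g(\psi_--\eta)}{\eta}+\lambda W_i\ge A+\lambda W_i.\tag{14}
$$

The second inequality holds because $\eta\le\eta_*$. For the first, suppose that $z_i\ge0$. Since $0<D_i\le\psi(\theta_i)-z_i=\eta-W_i$,

$$
\frac{gz_i}{D_i}\ge\frac{g\psi(\theta_i)}{\eta-W_i}-g\ge\frac{g\psi_-}{\eta-W_i}-g\ge\frac{g\psi_-(\eta+W_i)}{\eta^2}-g,
$$

as required. If $z_i<0$, then $gz_i/D_i\ge\lambda z_i=\lambda W_i+\lambda(\psi(\theta_i)-\eta)$, and the claim follows from $\lambda\ge g/\eta$.

Define

$$
w_i:=W_s+\langle n,X_i-X_s\rangle-hL(1-c_i).
$$

The function $\langle n,y_{\rm ref}\rangle+\psi$ is $L$-Lipschitz, so $w_i\le W_i$. In particular, $w_0\le\eta-D_0\le0$. By (10), (11) and (14),

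$$
(\Omega w)_i=h\big(\langle n,F_i\rangle+L\big)\le-h\lambda W_i\le-h\lambda w_i.
$$

Now (13) with $x=h\lambda$ gives $\eta-d^+=w_s\le0$. ∎

### 3.3. A method of order four

We obtain the method by correcting a first-order scheme on a three-dimensional space. The link between summation by parts and nonlinear stability of Runge–Kutta methods is described in [13], and summation by parts on non-polynomial spaces in [14]. Here we need a correction small enough for Lemma 8 to apply.

For positive weights $b_1,\dots,b_s$ and $v,w\in\mathbb R^{s+1}$, write

$$
(v,w)_b:=\sum_{i=1}^sb_iv_iw_i,\qquad[v,w]:=v_sw_s-v_0w_0.
$$

Let $V\subset\mathbb R^{s+1}$ be a subspace on which $(\cdot,\cdot)_b$ is definite, and let $P$ be the corresponding orthogonal projection onto $V$. Suppose that a linear map $v\mapsto v'$ on $V$ satisfies

$$
(v,w')_b+(v',w)_b=[v,w]\qquad(v,w\in V).\tag{15}
$$

**Lemma 9** (Finite-rank correction). *Let $Q_0(v,w)$ be a bilinear form on $\mathbb R^{s+1}$ that does not depend on $v_0$ and satisfies $2Q_0(w,w)\ge[w,w]$. Define*

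$$
\begin{aligned}
r(v,w)&:=(v,w')_b-Q_0(v,w)&&(w\in V),\\
r^*(v,w)&:=[v,w]-(v',w)_b-Q_0(v,w)&&(v\in V).
\end{aligned}
$$

*Then*

$$
(v,\Omega w)_b:=Q_0(v,w)+r(v,Pw)+r^*(Pv,w-Pw)\tag{16}
$$

*defines a matrix $\Omega\in\mathbb R^{s\times(s+1)}$. For all $v\in V$ and $w\in\mathbb R^{s+1}$,*

$$
\Omega v=v',\qquad(v,\Omega w)_b=[v,w]-(v',w)_b,\qquad2(w,\Omega w)_b\ge[w,w].\tag{17}
$$

*Proof.* The right-hand side of (16) does not depend on $v_0$, so $\Omega$ is well defined. The first identity in (17) is immediate. The second holds because $r=r^*$ on $V\times V$ by (15).

By these two identities, the symmetric form $B(v,w):=(v,\Omega w)_b+(w,\Omega v)_b-[v,w]$ vanishes when either argument lies in $V$. With $z:=w-Pw$ we have $Pz=0$, and therefore

$$
B(w,w)=B(z,z)=2Q_0(z,z)-[z,z]\ge0.\qquad∎
$$

**Theorem 10** (Order four is attained). *For every sufficiently large $s$ there is an $s$-stage Runge–Kutta method of order four that is margin preserving and contractive. It is stiffly accurate and algebraically stable, with positive weights and nodes $c_i=i/s$.*

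*Proof.* Throughout, $s$ is large, and all constants are independent of $s$ and of the indices. We start from

$$
Q_0(v,w):=(1-\Delta)\sum_{i=1}^sv_i(w_i-w_{i-1})+\Delta v_s(w_s-w_0)+\Delta^2\sum_{j=1}^{s-1}(v_s-v_j)(w_s-w_j).\tag{18}
$$

This is a chain of implicit Euler substeps with a weak additional link from every node to the last one. The inequality $2w_i(w_i-w_j)\ge w_i^2-w_j^2$ gives $2Q_0(w,w)\ge[w,w]$. For $1\le i<s$, the rows of $Q_0$ are

$$
\begin{aligned}
Q_0(\chi_i,w)&=(1-\Delta)(w_i-w_{i-1})+\Delta^2(w_i-w_s),\\
Q_0(\chi_s,w)&=(1-\Delta)(w_s-w_{s-1})+\Delta(w_s-w_0)+\Delta^2\sum_{j=1}^{s-1}(w_s-w_j).
\end{aligned}\tag{19}
$$

*Step 1: The weights and the space $V$.* Put $b_i^0:=\Delta$ for $i<s$ and $b_s^0:=\frac52\Delta$. Set $b_i:=b_i^0+\Delta^2\pi(c_i)$, where the polynomial $\pi$ of degree at most three is determined by

$$
\sum_{i=1}^sb_ic_i^k=\frac1{k+1}\qquad(k=0,1,2,3).\tag{20}
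$$

After division by $\Delta$, this linear system has a bounded right-hand side, and its matrix tends to the invertible Hilbert matrix. Thus $\pi$ exists and has bounded coefficients. In particular, $\Delta/2\le b_i\le3\Delta$.

Next choose a polynomial $\tau$ of degree at most three with

$$
\tau(0)=0,\qquad\tau(1)=-\tfrac23,\qquad\sum_{i=1}^{s-1}b_ic_i^k\tau(c_i)=0\quad(k=0,1).
$$

The limiting system is nonsingular. Indeed, a solution of its homogeneous version is $\sigma(1-\sigma)\ell(\sigma)$ with $\ell$ affine and $\int_0^1\sigma(1-\sigma)\ell(\sigma)^2\,d\sigma=0$. Thus $\tau$ also exists and has bounded coefficients. Define

$$
q_i:=\tfrac12c_i^2+\Delta\tau(c_i)\quad(0\le i<s),\qquad q_s:=\tfrac12 .
$$

Then

$$
q_0=0,\qquad(\mathbf 1,q)_b=\tfrac16,\qquad(c,q)_b=\tfrac18.\tag{21}
$$

Let $V:=\operatorname{span}\{\mathbf 1,c,q\}$, with $\mathbf 1':=0$, $c':=\mathbf 1$ and $q':=c$. The Gram matrix of this basis tends to that of $1,\sigma,\sigma^2/2$ in $L^2(0,1)$, so it has a uniformly bounded inverse. Equations (20) and (21) give (15) for all pairs of basis vectors. For the pairs $(c,q)$ and $(q,q)$, it reads $\frac13+\frac16=\frac12$ and $\frac18+\frac18=\frac14$.

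Let $\Omega$ be given by Lemma 9. It satisfies (10).

*Step 2: The correction is small.* Let $v\in\{\mathbf 1,c,q\}$. For $1\le i<s$ we have $v_i-v_{i-1}=\Delta v_i'+O(\Delta^2)$, so $r(\chi_i,v)=O(\Delta^2)$. The same bound holds for $i=s$, because $b_s=\frac52\Delta+O(\Delta^2)$, $Q_0(\chi_s,\mathbf 1)=0$, and

$$
Q_0(\chi_s,c)=\big(1+1+\tfrac12\big)\Delta+O(\Delta^2),\qquad Q_0(\chi_s,q)=\big(\tfrac53+\tfrac12+\tfrac13\big)\Delta+O(\Delta^2).
$$

The values $b_s^0$ and $\tau(1)$ were chosen to produce this cancellation.

For $1\le j<s$, the columns of $Q_0$ give

$$
\begin{aligned}
r^*(v,\chi_0)&=(1-\Delta)v_1+\Delta v_s-v_0,\\
r^*(v,\chi_j)&=(1-\Delta)(v_{j+1}-v_j)+\Delta^2(v_s-v_j)-b_jv_j',\\
r^*(v,\chi_s)&=-b_sv_s'-\Delta^2\sum_{l=1}^{s-1}(v_s-v_l).
\end{aligned}
$$

Thus $r^*(v,\chi_j)$ is $O(\Delta^2)$ for $1\le j\le s-2$, and $O(\Delta)$ for $j\in\{0,s-1,s\}$. In terms of the norm

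$$
S(w):=|w_0|+|w_{s-1}|+|w_s|+\Delta\sum_{j=1}^{s-1}|w_j|,
$$

this says that $|r^*(v,w)|\le C\Delta S(w)$.

The coordinates of $Pw$ in the basis $\mathbf 1,c,q$ are $O(\Delta\sum_{j\ge1}|w_j|)$. In particular they are $O(S(w))$, and those of $P\chi_i$ are $O(\Delta)$. Hence (16) yields

$$
|b_i(\Omega w)_i-Q_0(\chi_i,w)|\le C\Delta^2S(w)\qquad(1\le i\le s).\tag{22}
$$

The entries of $Q_0$ below the diagonal are nonpositive. Each row has at most one nonzero entry above the diagonal, equal to $-\Delta^2$. Since $\sum_jS(\chi_j)\le4$, estimate (22) gives $\nu=O(\Delta)$. Thus $\nu\le1/21$, and Lemma 7 provides the Runge–Kutta matrix $\mathcal A$.

*Step 3: Stability and order.* For $k\in\mathbb R^s$ put $w:=(0,\mathcal Ak)$, so that $\Omega w=k$. The second relation in (17), with $v=\mathbf 1$ and $v=c$, gives

$$
b^\top k=(\mathcal Ak)_s,\qquad b^\top\mathcal Ak=\sum_ib_i(1-c_i)k_i.\tag{23}
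$$

The weights of the method are therefore $b$. The inequality in (17) becomes $k^\top\mathcal Mk\ge0$. Thus the method is algebraically stable, and it is contractive by Lemma 3.

From $\Omega q=c$ and $q_0=0$ we get $\mathcal Ac=q$. Six of the eight conditions for order four are then contained in (20) and (21). The other two follow from (23):

$$
b^\top\mathcal Ac^2=\tfrac13-\tfrac14=\tfrac1{12},\qquad b^\top\mathcal A^2c=\tfrac16-\tfrac18=\tfrac1{24}.
$$

*Step 4: The margin.* By Lemma 8 it remains to prove (13). Suppose that $x$ and $w$ satisfy its hypotheses but $w_s>0$. Normalize $S(w)=1$, and put

$$
\beta_i:=\frac{xb_i+\Delta^2}{1-\Delta}\ge\frac{x\Delta}2.
$$

By (19) and (22), there is a constant $C_1$, independent also of $x$ and $w$, such that

$$
(1+\beta_i)w_i\le w_{i-1}+C_1\Delta^2\qquad(1\le i<s),\tag{24}
$$

$$
w_s-(1-\Delta)w_{s-1}-\Delta w_0-\Delta^2\sum_{j=1}^{s-1}w_j\le C_1\Delta^2.\tag{25}
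$$

In (25) we have dropped positive multiples of $w_s$ from the left-hand side.

Let $\mu:=\max\{0,w_1,\dots,w_{s-1}\}$. Induction in (24), starting from $w_0\le0$, gives $\mu\le C_1\Delta$. Evaluating (24) at a positive maximum, if there is one, also gives $\mu\le2C_1\Delta/x$.

We have $-w_0=|w_0|$ and $-w_j\ge|w_j|-2\mu$ for $0<j<s$. The left-hand side of (25) is therefore at least $\Delta S(w)-2\mu$. Consequently,

$$
1\le4C_1/x+C_1\Delta .
$$

Once $C_1\Delta\le\frac12$, this forces $x\le8C_1$. Hence $\beta_i=O(\Delta)$ and $\prod_i(1+\beta_i)=O(1)$.

Inequality (25) also gives $w_s-(1-\Delta)w_{s-1}\le\Delta+C_1\Delta^2$. Since $w_s>0$ and $w_{s-1}\le C_1\Delta$, both $|w_s|$ and $|w_{s-1}|$ are $O(\Delta)$. Now read (24) backwards:

$$
-w_{i-1}\le(1+\beta_i)(-w_i)+C_1\Delta^2.
$$

Iteration gives $-w_j\le C_2\Delta$ for $0\le j<s$, with an absolute constant $C_2$. Together with $\mu\le C_1\Delta$, this yields $1=S(w)=O(\Delta)$, a contradiction for large $s$.

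The method is thus margin preserving. By Theorem 5 its order is exactly four. ∎

The funnel term is not twice differentiable at $e=0$. For this reason the following error estimate excludes that point.

**Corollary 11** (Uniform-in-time fourth-order error). *Let Assumption 1 hold and let $f$ be of class $C^4$. Let $y_{\rm ref}$ and $\psi$ have bounded continuous derivatives up to order four. Let $y$ solve (2) with $d_0>0$ and $\inf_{t\ge0}\|e(t)\|>0$. For a method from Theorem 10, started at $y(0)$, there is $C>0$ such that*

$$
\|y_k-y(kh)\|\le Ch^4\qquad\text{for all }h>0,\ k\in\mathbb N_0.
$$

*Proof.* A tube of fixed radius around the solution stays away from $e=0$ and from the funnel boundary. On this tube the vector field has bounded derivatives up to order four. Hence there is $h_0>0$, independent of $k$, such that for $h\le h_0$ the classical step from $y(kh)$ has its stages in the tube and local error at most $C'h^5$. This step is admissible. By Lemma 3, the errors $\epsilon_k:=\|y_k-y(kh)\|$ satisfy

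$$
\epsilon_{k+1}\le(1+2\alpha b_sh)^{-1/2}\epsilon_k+C'h^5,\qquad\epsilon_0=0.
$$

Summing the geometric series proves the claim for $h\le h_0$. For $h>h_0$, use $\epsilon_k\le2\psi_+$. ∎

### 3.4. Relaxing either property

**Proposition 12** (An arbitrarily small loss of margin). *For every $p\in\mathbb N$ and $\varepsilon>0$ there is a contractive method of order at least $p$ with the following property. For all data, $h>0$ and $D_0>0$, an admissible step exists, and every such step satisfies*

$$
d^+\ge\min\Big\{D_0,\frac{g\psi_-}{(1+\varepsilon)A+g}\Big\}.
$$

*Proof.* Take $Q_0(v,w)=\sum_{i=1}^sv_i(w_i-w_{i-1})$. Let $V$ consist of the grid values of polynomials of degree at most $p$, with the usual derivative. As in Step 1 of Theorem 10, choose weights $b_i=\Delta+O(\Delta^2)$ that integrate polynomials of degree at most $2p-1$ exactly. Then (15) holds, and Lemma 9 applies for large $s$.

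For each monomial $v\in V$, we have $r(\chi_i,v)=O(\Delta^2)$ for all $i$. Moreover, $r^*(v,\chi_j)$ is $O(\Delta^2)$ for $0<j<s$ and $O(\Delta)$ for $j\in\{0,s\}$. Step 2 therefore gives (22) and $\nu=O(\Delta)$, with constants depending on $p$. Step 3 gives algebraic stability.

By (17), $\mathcal Ac^{l-1}=c^l/l$ for $1\le l\le p$. Every stage, including $y^+=X_s$, thus has local error $O(h^{p+1})$ on smooth problems. Choose $s$ so large that $\Lambda\le1+\varepsilon$, and apply Lemmas 3 and 7. ∎

Without contractivity, the full margin can be kept at every order. The proof combines two classical devices: Picard iteration with nested quadrature, and the adjoint of an explicit method. A method and its adjoint have the same order [9, Section II.8].

**Proposition 13** (Margin preservation alone). *Consider an explicit method with coefficients $\beta_{ij}$, $1\le j<i\le s+1$, where row $s+1$ contains the weights. Suppose that*

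$$
\beta_{ij}\ge0,\qquad\beta_{i+1,i}>0,\qquad\sigma_i:=\sum_{j<i}\beta_{ij}\le1,\qquad\sigma_{s+1}=1.
$$

*Then its adjoint is margin preserving. For every $p\in\mathbb N$ there is such a method of order at least $p$.*

*Proof.* The adjoint step is

$$
X_i=y^+-h\sum_{j<i}\beta_{ij}F_j\quad(1\le i\le s+1),\qquad X_{s+1}=y,
$$

with nodes $c_i=1-\sigma_i$. Its matrix is $a_{ij}=\beta_{s+1,j}-\beta_{ij}$, where $\beta_{ij}:=0$ for $j\ge i$. If $\mathcal Av=0$, the first row gives $\sum_j\beta_{s+1,j}v_j=0$, and then $\sum_{j<i}\beta_{ij}v_j=0$ for all $i$. The positive subdiagonal forces $v=0$. Admissible steps therefore exist by Lemma 3.

Suppose that an admissible step has $\eta:=d^+=D_1<\eta_*$. Then $E_1\ne0$. Put $n:=E_1/\|E_1\|$ and $W_i:=\langle n,E_i\rangle-\psi(\theta_i)+\eta$, so that $W_1=0$. If $W_j\ge0$, then $D_j\le\eta$ and $\langle n,E_j\rangle\ge\psi_--\eta>0$. Hence

$$
-\langle n,F_j\rangle\ge\frac{g(\psi_--\eta)}\eta-M_f\ge L.
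$$

By induction,

$$
W_i\ge-h\sum_{j<i}\beta_{ij}\langle n,F_j\rangle-hL\sigma_i\ge0\qquad(2\le i\le s+1).
$$

For $i=s+1$ this gives $D_0\le d^+$, which proves (6).

For the construction, let $\rho_1,\dots,\rho_p\in(0,1)$ be the Gauss nodes. Define

$$
T_p:=\{1\},\qquad T_{l-1}:=\{\rho_k\sigma\mid\sigma\in T_l,\ 1\le k\le p\}\quad(l=p,\dots,2),\qquad T_0:=\{0\}.
$$

Introduce one stage for each pair $(l,\sigma)$ with $\sigma\in T_l$, ordered by increasing level $l$. The last pair $(p,1)$ is the output.

Compute stage $(l,\sigma)$, $l\ge1$, by a quadrature rule on $[0,\sigma]$ that uses stages of level $l-1$. Take the left endpoint rule for $l=1$ and the Gauss rule for $l\ge2$. Then add a small positive multiple of the following functional: the value at the immediately preceding stage, minus the value at its abscissa of the Lagrange interpolant on the quadrature nodes.

The resulting rule is exact for polynomials of degree less than $l$, so its weights sum to $\sigma$. They are nonnegative, and the weight of the preceding stage is positive. Only stages of level at least $l-1$ are used. By induction over the stages, stage $(l,\sigma)$ approximates a smooth solution at time $t+\sigma h$ with error $O(h^{l+1})$. The output therefore has order at least $p$. ∎

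## 4. Examples

The following examples are computed exactly.

**Two stages suffice for order two.** The adjoint of Heun's method is the two-stage Lobatto IIIC method, with

$$
\mathcal A=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad b=\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad\mathcal M=\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

It is margin preserving by Proposition 13 and contractive by Lemma 3.

**Radau IIA violates the margin.** Let $m=1$, $f\equiv0$, $g=1$, $\psi\equiv1$ and $y(0)=0$. Let $y_{\rm ref}$ be piecewise linear through $(0,0)$, $(\frac32,-\frac12)$ and $(\frac92,-\frac{11}4)$, and constant afterwards. Then $A=\frac34$, so the exact solution has gap at least $\frac47$ and satisfies $|u|\le\frac34$.

The two-stage Radau IIA method has rows $(\frac5{12},-\frac1{12})$ and $(\frac34,\frac14)$. For $h=\frac92$ its unique admissible step is

$$
X=\big(-\tfrac14,-\tfrac94\big),\qquad E=\big(\tfrac14,\tfrac12\big),\qquad(F_1,F_2)=\big(-\tfrac13,-1\big).
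$$

It predicts the gap $\frac12$ and the input magnitude $1$.

**Linear multistep methods fail at order two.** Keep the same $f$, $g$ and $\psi$. Consider a linear $k$-step method of order at least two, with $h>2$ and $T:=kh$. Put $z(t):=-t^2/(2T)$. Let $y_{\rm ref}$ interpolate $z(t)-t/(T+t)$ linearly at $t_j=jh$, $0\le j\le k$, and be constant afterwards.

The values $y_j:=z(t_j)$ have gaps $T/(T+t_j)$, and the vector field at $(y_j,t_j)$ equals $\dot z(t_j)$. They therefore satisfy the multistep formula. Moreover,

$$
A\le1-\frac1{2k}+\frac1{kh}<1.
$$

Thus $\eta_*$ and the gaps of all $k$ starting values exceed $\frac12$, whereas the new gap equals $\frac12$. The multistep analogue of (6), with arbitrary admissible starting values, fails.

## 5. Conclusion

The margin and the contractivity that [2] establishes for implicit Euler can be retained together, for every step size, by a Runge–Kutta method of order four and by none of higher order. At order five, contractivity forces the relevant stages to reproduce quadratics. A piecewise linear reference then drives the numerical solution beyond the margin. The obstruction disappears if contractivity is dropped or if any fixed fraction of the margin is given up.

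Theorem 10 shows that the barrier is sharp, but it does not provide an efficient integrator. The smallest number of stages needed for orders three and four remains open. The contraction factor proved here is weaker than the factor $(1+\alpha h)^{-1}$ of implicit Euler, and Corollary 11 does not cover trajectories through $e=0$. As in [2], the results concern grid values, a scalar input gain and relative degree one.
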